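# The Contract-Certification Problem and the Minimax Regret of Contracting with Finitely Many Unknown Agent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning how to pay an agent whose effort cannot be observed is a basic problem in learning under incentives. When the agent has a bounded number of actions, the best known regret over $T$ rounds is $\tilde O(T^{4/5})$, and the optimal rate has been open. We study the more general problem in which agents of finitely many unknown types arrive in adversarial order, and only one of $m$ possible outcomes is observed in each round. We formulate and solve a *contract-certification problem*, and use it to obtain regret $\tilde O(T^{(3m-4)/(4m-4)})$. For fixed $m$, the hidden factor is polynomial in the numbers of types and actions. The exponent is optimal for every $m\ge2$, even against a single agent with $3m-2$ actions. In particular, three outcomes and seven actions already rule out $\sqrt T$ regret.

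## 1 Introduction

A principal who delegates work can usually see its outcome, but not the effort behind it. She therefore offers a contract, which attaches a payment to each outcome. In crowdsourcing and other online labor markets she knows little about the agents, and must learn a good contract by trying contracts out (Ho, Slivkins, and Vaughan 2016). For unrestricted agents this is very slow: with $m$ outcomes, the minimax regret is $T^{1-\Theta(1/m)}$ (Zhu et al. 2023). The hard instances, however, use a number of actions that grows with $T$.

This paper concerns populations of bounded complexity. There are at most $K$ types of agent, each with at most $n$ actions. The costs and outcome distributions of the actions are unknown, an adversary fixes the order of arrival, and neither types nor actions are observed. For a single agent ($K=1$), Bacchiocchi et al. (2024) answered a question of Zhu et al. by showing that few actions help, and obtained regret $\tilde O(T^{4/5})$. We know of no better upper bound for general contracts, and of no lower bound above order $\sqrt T$ for a bounded number of actions.

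The difficulty is that the principal's utility is far more sensitive than the agent's. A change of $\epsilon^2$ in the agent's payoffs can change her optimum by $\epsilon$. She can respond by estimating the agent's payoffs very precisely, or by trying many contracts at moderate precision. The optimal rate comes from balancing the two.

We make three contributions. First, we formulate a certification problem that captures this balance, and solve it with tests of two precisions (Theorem 1). Second, we deduce that for every fixed $m\ge2$ the minimax regret is at most

$$\mathrm{poly}(K,n,\log T)\cdot T^{\frac{3m-4}{4m-4}}$$

(Theorem 5). The exponent is $1/2,\ 5/8,\ 2/3,\ 11/16,\dots$ for $m=2,3,4,5,\dots$, and is always below $3/4$. Third, we prove a lower bound with the same exponent for one agent with $3m-2$ actions (Theorem 6). So once $n\ge3m-2$, neither multiple types nor adversarial order affects the exponent. The results are information-theoretic, and we make no claim of computational efficiency.

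**Related Work.** The closest work is that of Bacchiocchi et al. (2024). They find an $\epsilon$-optimal contract for one agent in $\tilde O(\epsilon^{-4})$ rounds. Their emphasis is a polynomial dependence on $m$ for constant $n$, which we do not pursue. Chen et al. (2024) obtain polynomial sample complexity under distributional assumptions that we do not make. In one-parameter problems with stochastic arrivals, finiteness does give $\tilde O(\sqrt T)$ regret. This was shown by Cesa-Bianchi, Cesari, and Perchet (2019) for posted prices, and by Bacchiocchi et al. (2025) for linear contracts.

Finitely many types have also been studied in Stackelberg games. Balcan et al. (2015) allow adversarial order, with a known set of types. Bollini et al. (2026) allow unknown types with stochastic arrivals. They prove an impossibility result when only actions are observed, and obtain $\tilde O(\sqrt T)$ regret when types are revealed.

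Several of our tools come from earlier work. Moving a contract toward the reward vector to make it robust appears in Dütting, Roughgarden, and Talgam-Cohen (2021) and Zhu et al. (2023). Discovering actions at the vertices of tentative best-response regions goes back to Letchford, Conitzer, and Munagala (2009), and is used by Bacchiocchi et al. (2024). Our dyadic treatment of bounded convex functions resembles that of Guntuboyina and Sen (2013), and our bisection resembles the one-parameter algorithms above.

Theorem 1 bounds a version of the decision-estimation coefficient (Foster et al. 2021), by a construction similar to the specifying sets of Hegedüs (1995). We pass from it to regret by minimax duality and mutual information (Russo and Van Roy 2016; Bubeck et al. 2015; Lattimore and Szepesvári 2019). As in Liu, Wei, and Zimmert (2025), the information concerns the comparator together with the fixed part of the environment.

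## 2 The Contract-Certification Problem

Suppose the principal has a forecast of the outcome distribution under every contract. She wants a random contract that is nearly optimal if the forecast is right, and that exposes the error whenever much more could be earned. This section constructs one.

### Formulation

There are $m\ge2$ outcomes, with a known reward vector $r\in[0,1]^m$. A *contract* is a payment vector $p\in\mathcal C=[0,1]^m$. An *action* $a$ has an outcome distribution $F_a$ and a cost $c_a$. It is a *best response* to $p$ if it maximizes $F_a\cdot p-c_a$, and it then earns the principal $F_a\cdot(r-p)$. Distances between contracts are in the $\ell_\infty$ norm. Throughout,

$$\kappa=4-4/m\in[2,4),$$

and $\mathrm{poly}(\cdot)$ denotes a polynomial whose degree and coefficients depend only on $m$.

Fix a small $\delta$ with $1/\delta$ an integer. Let $\lfloor p\rfloor$ round each coordinate of $p$ down to a multiple of $\delta$, and let $\mathcal G$ be the resulting grid.

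- A *model* $M$ consists of at most $N$ actions and a choice of best response at each grid point. We write $f_M(p)$ for the outcome distribution of the action chosen at $\lfloor p\rfloor$. We write $\mathrm{OPT}(M)$ for the maximum of $F_a\cdot(r-p)$ over $p\in\mathcal C$ and best responses $a$ to $p$.
- A *forecast* is any map $\bar f$ from contracts to outcome distributions with $\bar f(p)=\bar f(\lfloor p\rfloor)$. It need not come from a model. Put $\bar u(p)=\bar f(p)\cdot(r-p)$ and $\bar v=\max_p\bar u(p)\in[0,1]$.

The main result of this section is proved in Appendix A.

**Theorem 1.** *Let $J\ge1$ be an integer, let $\epsilon_J=2^{-J}$, and suppose $4\sqrt\delta\le\epsilon_J^2$. For every forecast there is a distribution $\pi$ on $\mathcal C$ such that every model $M$ satisfies*

$$\mathrm{OPT}(M)-\mathbb E_{p\sim\pi}\bar u(p)\le C_0\epsilon_J+\Lambda\,\mathbb E_{p\sim\pi}\|f_M(p)-\bar f(p)\|_1^2. \tag{1}$$

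*Here $C_0$ is an absolute constant and $\Lambda=\mathrm{poly}(N,J)\,\epsilon_J^{1-\kappa}$.*

### Two-Precision Strategy

For a given model, let $U(p)=\max_a(F_a\cdot p-c_a)$ be the agent's value, defined on all of $\mathbb R^m$. It is convex and $1$-Lipschitz, and $U(p+t\mathbf 1)=U(p)+t$. For $s\in(0,1]$ define

$$p^s=p+s(r-p),\qquad S_s(p)=\frac{U(p^s)-U(p)}{s}.$$

The secant slope $S_s$ is a continuous substitute for the principal's utility. We study it on $\mathcal D=\bigcup_i\mathcal D_i$, where $\mathcal D_i=\{p\in\mathcal C:p_i=0\}$. A *patch* is a polytope obtained from one $\mathcal D_i$ by imposing at most $3N$ linear inequalities. We also put $r^{[i]}=r-r_i\mathbf 1$, which lies in the hyperplane containing $\mathcal D_i$.

A *test* is a pair $(\mu,\tau)$, where $\mu$ is the uniform distribution on a segment of contracts, possibly a single point. A model *passes* it if $\mathbb E_\mu\|f_M-\bar f\|_1\le\tau$. The *cost* of the test is $\tau^{-2}$. We build a list of tests from the forecast alone, and call a model a *survivor* if it passes all tests listed so far.

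Phase $j$ works at scale $\epsilon=\epsilon_j=2^{-j}$ on a region $R_{j-1}\subseteq\mathcal D$, which is a union of patches. It uses two kinds of test.

- A *fine test* has tolerance $\gamma=\epsilon^{\kappa/2}\in[\epsilon^2,\epsilon]$, and its segment lies in $\{p^{2\epsilon}:p\in R_{j-1}\}$.
- The *coarse test at* $p\in R_{j-1}$ has tolerance $\epsilon$ and segment $[p,p^\epsilon]$.

> **Algorithm 1: Two-precision certification**
>
> Set $R_0=\mathcal D$. For $j=1,\dots,J$, stopping at once if no survivor remains:
>
> 1. Use fine tests to split each patch of $R_{j-1}$ into smaller patches (Lemma 2).
> 2. Choose a family of rays for each smaller patch (Lemma 3).
> 3. Place coarse tests where each ray meets its patch (Lemma 4).
> 4. Pick any survivor, with secant slope $\hat S_\epsilon$, and set $R_j=\{p\in\mathcal D:\hat S_\epsilon(p)\ge\bar v-72\epsilon\}$.
>
> Output a mixture of the test distributions and a maximizer of $\bar u$, with the weights (6) of Appendix A.

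We will show that, with $B=500$, every survivor entering phase $j$ satisfies

$$|S_\epsilon-\bar v|\le B\epsilon\quad\text{and}\quad|S_{2\epsilon}-\bar v|\le B\epsilon\qquad\text{on }R_{j-1}. \tag{2}$$

The next three lemmas assume (2). The first finds patches on which the agent's value is nearly affine. The *oscillation* of a function is its maximum minus its minimum.

**Lemma 2.** *Let $P\subseteq R_{j-1}$ be a patch given by at most $2N$ inequalities. After $\mathrm{poly}(N)$ fine tests, either no survivor remains, or $P$ is a union of at most $N$ patches $Q$, each with the following property. There is an affine function $\ell$ such that, for every survivor, both $U(p)-\ell(p)$ and $U(p^\epsilon)-\ell(p)$ have oscillation at most $\Gamma=(12+6B)\gamma$ on $Q$.*

The second reduces such a patch to one-dimensional problems.

**Lemma 3.** *For each such $Q\subseteq\mathcal D_i$ there are $\mathrm{poly}(N,J)\,\epsilon^{2-\kappa}$ rays from $r^{[i]}$ with the following property. For every $p\in Q$, some $q\in Q$ on one of the rays satisfies $|S_\epsilon(p)-S_\epsilon(q)|\le2\epsilon$ for all survivors.*

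The third solves each one-dimensional problem with few tests.

**Lemma 4.** *Let $I$ be the intersection of $Q$ with a ray from $r^{[i]}$. After $O(NJ)$ coarse tests, the functions $S_\epsilon$ of any two survivors differ by at most $32\epsilon$ on $I$, and each is at most $\bar v+17\epsilon$ on $I$.*

**Remark.** These lemmas explain the value of $\kappa$. Fine tests cost about $\gamma^{-2}$. They leave about $(\gamma/\epsilon^2)^{m-2}$ rays, each costing about $\epsilon^{-2}$. The two totals agree when $\gamma=\epsilon^{2-2/m}$, and both then equal $\epsilon^{-\kappa}$.

## 3 Application to Online Contract Design

### Preliminaries

A *type* $\theta$ is a list of at most $n$ actions with costs in $[0,1]$, one of them free. It plays a best response, breaking ties in the principal's favor and then by index. Let $u_\theta(p)$ be the principal's resulting expected utility.

Before play, an adversary fixes $K$ types and a sequence $\theta_1,\dots,\theta_T$ of them. The principal knows only $r$, $K$, $n$ and $T$. In round $t$ she offers $p_t\in\mathcal C$, and observes an outcome drawn from the action that $\theta_t$ plays. Her regret is

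$$\sup_{p\in\mathcal C}\sum_{t=1}^Tu_{\theta_t}(p)-\mathbb E\sum_{t=1}^Tu_{\theta_t}(p_t).$$

### Regret Analysis

**Theorem 5.** *For all $m\ge2$, $r$, $K$, $n$ and $T\ge2$, some randomized policy has regret at most $\mathrm{poly}(K,n,\log T)\,T^{(3m-4)/(4m-4)}$ against every choice of types and order.*

The proof is in Appendix B. By duality we may assume that the adversary draws from a known prior. In each round the principal certifies her posterior forecast. The last term of (1) is then paid for by information about the set of types and the best fixed contract. These can be described accurately enough with $\mathrm{poly}(K,n,\log T)$ bits. The order of arrival never has to be learned.

### Lower Bounds

The exponent in Theorem 5 equals $1-1/\kappa$, and it cannot be improved.

**Theorem 6.** *Let $m\ge2$, $T\ge1$ and $r=(0,1,\dots,1)$. Consider any procedure that interacts with one agent for $T$ rounds and then outputs a contract. For some agent with at most $3m-2$ actions, the output has expected suboptimality at least $T^{-1/\kappa}/(1920m^2)$. Consequently, every policy has regret at least $T^{(3m-4)/(4m-4)}/(1920m^2)$ against some such agent.*

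The construction, in Appendix C, starts from an agent whose optimal contracts fill an $(m-2)$-dimensional set. We add to the agent's value a shallow polyhedral cone with a hidden apex, and one profitable action that is a best response only near the apex. The principal must either detect the slope of the cone or search for the apex directly. These two options correspond to the fine and coarse tests.

Outputting a uniformly chosen $p_t$ turns regret $R$ into expected suboptimality at most $R/T$. The two theorems therefore also determine the sample complexity.

**Corollary 7.** *Fix $m\ge2$, $K\ge1$ and $n\ge3m-2$, and let types be drawn independently from an unknown distribution on $K$ unknown types. In the worst case, $\tilde\Theta(\epsilon^{-4+4/m})$ rounds are necessary and sufficient to find a contract with expected suboptimality $\epsilon$.*

## 4 Conclusions

For fixed $m$, $K$ and $n\ge3m-2$, online contract design with unknown types in adversarial order has minimax regret $\tilde\Theta(T^{(3m-4)/(4m-4)})$. Bounding the number of actions keeps the exponent below $3/4$, but gives the usual $\sqrt T$ rate only for two outcomes.

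Several questions remain. Our policy is obtained by duality, and the degree of its polynomial factor grows with $m$. We do not know the exponent in general for $n<3m-2$, and we have not treated adversaries who react to past contracts.

## Appendix A: Proofs for Certification

The set of survivors only shrinks, so a statement proved for all survivors remains true as tests are added.

### A.1 Technical Lemmas

For a map $f$, let $f[p,q]$ denote its average over the segment $[p,q]$.

**Lemma 8.** *Fix a model, write $f=f_M$, and let $p,q\in\mathcal C$ and $s\in(0,1]$.*

1. *On $\mathcal C$, the function $S_s$ is bounded by $1$ in absolute value, is $(2/s)$-Lipschitz, and is nondecreasing in $s$. Every best response $a$ to $p$ has $F_a\cdot(r-p)\le S_s(p)$. Moreover, $\mathrm{OPT}\le\max_{\mathcal D}S_s$.*
2. *If $s\le1/2$, then $2S_{2s}(p)\le S_s(p)+\mathrm{OPT}+2s$.*
3. *$f(p^s)\cdot(r-p^s)\ge S_s(p)-s-\delta/s$.*
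4. *$|f[p,q]\cdot(q-p)-(U(q)-U(p))|\le3\sqrt\delta$.*

*Proof.* Part 1 holds because $U$ is convex and $1$-Lipschitz, with subgradient $F_a$ at $p$. For its last claim, note that subtracting $(\min_ip_i)\mathbf 1$ from $p$ preserves best responses and does not lower the principal's utility.

For part 2, let $a$ be a best response to $p^{2s}$. Then

$$2S_{2s}(p)-S_s(p)=\frac{U(p^{2s})-U(p^s)}{s}\le F_a\cdot(r-p)\le F_a\cdot(r-p^{2s})+2s.$$

For the other parts, the action $a$ chosen at $\lfloor x\rfloor$ satisfies $F_a\cdot x-c_a\ge U(\lfloor x\rfloor)\ge U(x)-\delta$. Hence

$$U(y)\ge U(x)+f(x)\cdot(y-x)-\delta\qquad\text{for all }x,y\in\mathcal C. \tag{3}$$

Taking $x=p^s$ and $y=p$ gives $f(p^s)\cdot(r-p)\ge S_s(p)-\delta/s$. Part 3 follows because $\|p^s-p\|_\infty\le s$.

For part 4, put $H(t)=U(p+t(q-p))$ and $g(t)=f(p+t(q-p))\cdot(q-p)$. Then $H$ is $1$-Lipschitz and $|g|\le1$. With $\rho=\sqrt\delta$, inequality (3) gives $\rho g(t)\le H(t+\rho)-H(t)+\delta$ for $t\le1-\rho$. Integrating,

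$$\rho\int_0^{1-\rho}g\le\int_{1-\rho}^1H-\int_0^\rho H+\delta\le\rho\,(H(1)-H(0))+\rho^2+\delta.$$

So $\int_0^1g\le H(1)-H(0)+3\sqrt\delta$. Exchanging $p$ and $q$ gives the other direction. ∎

Since $3\sqrt\delta\le\epsilon^2$ in every phase, part 4 yields

$$|S_\epsilon(p)-f_M[p,p^\epsilon]\cdot(r-p)|\le\epsilon. \tag{4}$$

**Lemma 9.** *(a) If two models pass the coarse test at $p$, their values $S_\epsilon(p)$ differ by at most $4\epsilon$, and each is at most $\bar v+3\epsilon$.*

*(b) If $M$ satisfies (2), then every test $(\mu,\tau)$ of phase $j$ has $\mathbb E_{x\sim\mu}f_M(x)\cdot(r-x)\ge\bar v-2B\epsilon$.*

*Proof.* (a) By (4), both values lie within $2\epsilon$ of $\bar f[p,p^\epsilon]\cdot(r-p)$. This number is at most $\bar v+\epsilon$, since $\bar f(x)\cdot(r-p)\le\bar u(x)+\epsilon$ on the segment.

(b) For a coarse test at $p$, the expectation is at least $S_\epsilon(p)-2\epsilon$ by (4). Each point of a fine test is $x=p^{2\epsilon}$ for some $p\in R_{j-1}$, and Lemma 8(3) gives $f_M(x)\cdot(r-x)\ge S_{2\epsilon}(p)-3\epsilon$. Now apply (2). ∎

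**Lemma 10.** *Let $g$ be convex with oscillation at most $\Gamma$ on a convex set $Q$, and let $w\in(0,1]$. If both points $p\pm(q-p)/w$ lie in $Q$, then $|g(q)-g(p)|\le w\Gamma$.*

*Proof.* Convexity gives $g(q)\le g(p)+w\Gamma$ and $g(2p-q)\le g(p)+w\Gamma$. The second inequality and $2g(p)\le g(q)+g(2p-q)$ give $g(q)\ge g(p)-w\Gamma$. ∎

### A.2 Proof of Lemma 2

Let $P'=\{p^{2\epsilon}:p\in P\}$, a convex set, and fix $x_0\in P'$. To *probe* $x\in P'$ is to list two fine tests, one at the point $x$ and one on the segment $[x_0,x]$. Associate with $x$ the affine function

$$\ell_x(y)=\bar f[x_0,x]\cdot(x-x_0)+\bar f(x)\cdot(y-x).$$

Consider a model that passes both tests. Write $V=U-U(x_0)$ and $L_a(y)=F_a\cdot y-c_a-U(x_0)$, and let $a(x)$ be the action chosen at $\lfloor x\rfloor$. Lemma 8(4) gives $|\ell_x(x)-V(x)|\le\gamma+3\sqrt\delta$. Also $|L_{a(x)}(x)-V(x)|\le\delta$, and the gradients of $\ell_x$ and $L_{a(x)}$ differ by at most $\gamma$ in $\ell_1$. As $4\sqrt\delta\le\gamma$,

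$$|\ell_x(x)-V(x)|\le3\gamma,\qquad|\ell_x-L_{a(x)}|\le3\gamma\ \text{ on }\mathcal C. \tag{5}$$

Probe $x_0$, set $X=\{x_0\}$, and repeat the following step. For each $x\in X$, form

$$Q_x=\{p\in P:\ell_x(p^{2\epsilon})\ge\ell_{x'}(p^{2\epsilon})\text{ for all }x'\in X\}.$$

Probe $y=v^{2\epsilon}$ for every vertex $v$ of every $Q_x$. If one of these points has $\ell_y(y)>\max_{x\in X}\ell_x(y)+6\gamma$, add it to $X$. Otherwise stop.

By (5), for any survivor, an added point $y$ has $a(y)\ne a(x)$ for all earlier $x\in X$. So $|X|\le N$ as long as a survivor exists. Each $Q_x$ is then a patch, with at most $(3N+2m)^m$ vertices, and the total number of tests is $\mathrm{poly}(N)$.

Suppose the process stops with a survivor. On $Q_x$, take $\ell(p)=\ell_x(p^{2\epsilon})$. The convex function $V(p^{2\epsilon})-\ell(p)$ is at least $-3\gamma$, because $V\ge L_{a(x)}$. By (5) and the stopping rule, it is at most $9\gamma$ at the vertices of $Q_x$, and hence throughout $Q_x$. Its oscillation is therefore at most $12\gamma$. Finally,

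$$U(p)=U(p^{2\epsilon})-2\epsilon S_{2\epsilon}(p),\qquad U(p^\epsilon)=U(p)+\epsilon S_\epsilon(p).$$

By (2), these corrections add at most $6B\epsilon^2\le6B\gamma$ to the oscillation. ∎

### A.3 Proof of Lemma 3

Put $w=\epsilon^2/(2\Gamma)$, so that $w\le1$ and $w=\Theta(\epsilon^{2/m})$. By Carathéodory's theorem, $Q$ is a union of $\mathrm{poly}(N)$ simplices spanned by its vertices. Fix one of them, of dimension $e\le m-1$, and a point $p$ in it.

**Moving off the boundary.** Move $p$ a fraction $\epsilon^2/2$ of the way to the centroid, and call the result $p'$. By Lemma 8(1), $S_\epsilon$ changes by at most $\epsilon$. The barycentric coordinates $\beta_0,\dots,\beta_e$ of $p'$ are at least $\epsilon^2/(2m)$. Number them so that $\beta_0$ is the largest, and thus at least $1/m$.

For $l\ge1$, choose a power of two $b_l$ with $b_l\le\beta_l<2b_l$. The ratios $\beta_l/b_l$ define affine coordinates on the affine hull of the simplex, in which $p'$ lies in the cube $[1,2]^e$. As $p$ varies, only $\mathrm{poly}(J)$ such coordinate systems occur.

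**Nearby points have nearby values.** Let $q$ be a point of the affine hull within $w/m$ of $p'$ in each of these coordinates. Its barycentric coordinates $\beta'$ satisfy

$$|\beta'_l-\beta_l|\le wb_l/m\le w\beta_l\quad(l\ge1),\qquad|\beta'_0-\beta_0|\le w/m\le w\beta_0.$$

So $q$ and both points $p'\pm(q-p')/w$ lie in the simplex. Apply Lemma 10 to the two convex functions of Lemma 2, whose difference is $\epsilon S_\epsilon$. This gives $|S_\epsilon(q)-S_\epsilon(p')|\le2w\Gamma/\epsilon=\epsilon$ for every survivor.

**Choosing the rays.** It remains to find, in each coordinate system, rays that pass within $w/m$ of every point of $[1,2]^e$. We always include one arbitrary ray, so that the point $o=r^{[i]}$ itself is covered.

If $e\le m-2$, take the rays through a $(w/m)$-net of the cube.

If $e=m-1$, then $o$ lies in the affine hull. Take the rays through a $(w/m)$-net of the *boundary* of the cube. Every point of the cube has the form $o+\rho(y-o)$, with $y$ on the boundary and $\rho\in[0,1]$. Replacing $y$ by a nearest net point moves it by at most $w/m$.

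In both cases the number of rays is $O_m(w^{-(m-2)})=O_m(\epsilon^{2-\kappa})$. ∎

### A.4 Proof of Lemma 4

Parametrize the ray as $r^{[i]}+tv$ with $\|v\|_\infty=1$. Then $I$ is a subinterval of $[0,2]$ of length at most $1$, and we may assume it is nonempty. List the coarse tests at its endpoints.

The *chord* of $S_\epsilon$ on an interval is its linear interpolation between the endpoints. While some survivor's $S_\epsilon$ deviates from its chord by more than $14\epsilon$ on a current interval, bisect that interval and list the coarse test at the midpoint. When this ends, Lemma 9(a) gives both stated bounds. It remains to count the bisections.

**Structure along the ray.** For a survivor, let $G(t)=U(r^{[i]}+tv)$, and define

$$\psi(t)=S_\epsilon(r^{[i]}+tv)-r_i=\frac{G((1-\epsilon)t)-G(t)}{\epsilon},\qquad h(t)=\frac{\psi(t)}{t}.$$

The function $G$ is convex and $1$-Lipschitz, with at most $N-1$ breakpoints. Since $-h(t)$ is its slope over $[(1-\epsilon)t,t]$, the function $h$ is nonincreasing and $|h|\le1$. It is also absolutely continuous, and is locally constant outside the windows $[t_a,t_a/(1-\epsilon)]$ that start at the positive breakpoints $t_a$.

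Each window meets $I$ in a set of length at most $2\epsilon$. The rest of $I$ consists of at most $N$ intervals. On each of them $\int h$ equals the increment of $\psi$, which is at most $2B\epsilon$ by (2). Using $\psi'=h+th'$ and $h'\le0$, we get

$$\int_It\,|h'(t)|\,dt=\int_Ih-\int_I\psi'\le\big(2N+2(N+1)B\big)\epsilon.$$

**Counting.** Let $M_0$ be a survivor at the moment of the last decision to bisect. Consider a bisected interval $[t_1,t_2]$ with $t_2\le2t_1$. On it, both $\psi$ and its chord lie between $t\,h(t_2)$ and $t\,h(t_1)$. Their difference is therefore at most

$$\sigma=t_2\big(h(t_1)-h(t_2)\big)=(t_2/t_1)\,\psi(t_1)-\psi(t_2).$$

The survivor that caused the bisection has $\sigma>14\epsilon$. It and $M_0$ both pass the tests at $t_1$ and $t_2$, so their values of $\sigma$ differ by at most $12\epsilon$. Hence $M_0$ has $\sigma>2\epsilon$, and for $M_0$,

$$\int_{t_1}^{t_2}t\,|h'(t)|\,dt\ge t_1\big(h(t_1)-h(t_2)\big)\ge\sigma/2>\epsilon.$$

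So only $O(N)$ such intervals occur at each depth. Among the intervals of one depth, only the leftmost can have $t_2>2t_1$. Finally, $S_\epsilon$ is $(2/\epsilon)$-Lipschitz, so no interval of length at most $\epsilon^2$ is bisected. There are thus at most $2J$ depths and $O(NJ)$ tests. ∎

### A.5 Proof of Theorem 1

**The invariant.** We show by induction that, after phase $j$, every survivor satisfies the following with $s=\epsilon_j$:

- (a) $S_s\le\bar v+19s$ on $\mathcal D$, and hence $\mathrm{OPT}\le\bar v+19s$;
- (b) $S_s<\bar v-36s$ on $\mathcal D\setminus R_j$;
- (c) $S_s\ge\bar v-108s$ on $R_j$.

For $j=0$, these hold because $|S_1|\le1$, $\bar v\in[0,1]$ and $R_0=\mathcal D$.

Let $j\ge1$ and $\epsilon=\epsilon_j$. On $R_{j-1}$, the induction hypothesis and parts 1 and 2 of Lemma 8 give

$$S_\epsilon\le S_{2\epsilon}\le\bar v+38\epsilon,\qquad S_\epsilon\ge2(\bar v-216\epsilon)-(\bar v+38\epsilon)-2\epsilon=\bar v-472\epsilon.$$

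This proves (2).

Each region is a union of at most $mN^2$ patches with at most $2N$ inequalities each. This is clear for $R_0$. For a region defined in step 4, fix the face and fix best responses of the chosen survivor at both ends of the secant. The secant slope is then affine, and its threshold adds one inequality.

Lemmas 2–4 therefore apply. They show that, throughout $R_{j-1}$, the functions $S_\epsilon$ of any two survivors differ by at most $36\epsilon$, and each is at most $\bar v+19\epsilon$.

Outside $R_{j-1}$, every survivor has $S_\epsilon\le S_{2\epsilon}<\bar v-72\epsilon$. So $R_j\subseteq R_{j-1}$, and (a) and (b) hold outside $R_{j-1}$. Inside $R_{j-1}$, statement (a) was just shown, and (b) and (c) follow by comparison with $\hat S_\epsilon$.

**The mixture.** By Lemmas 2–4, the tests of phase $j$ have total cost at most $A\epsilon_j^{-\kappa}$, where $A=\mathrm{poly}(N,J)$. Put $\lambda=AJ\epsilon_J^{1-\kappa}$. For a test $(\mu,\tau)$ of phase $j$, let $\Delta=\bar v-\mathbb E_\mu\bar u\ge0$, and give $\mu$ the weight

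$$W=\frac{\epsilon_j}{\lambda\tau^2}\,\min\Big\{1,\frac{4B\epsilon_j}{\Delta}\Big\}, \tag{6}$$

where the minimum is $1$ if $\Delta=0$. The weights sum to at most $\sum_jA\epsilon_j^{1-\kappa}/\lambda\le1$. Put the remaining mass on a maximizer of $\bar u$, and call the mixture $\pi$. Since $\kappa\ge2$,

$$\bar v-\mathbb E_\pi\bar u=\sum_{\text{tests}}W\Delta\le\frac{4BA}{\lambda}\sum_{j=1}^J\epsilon_j^{2-\kappa}\le4B\epsilon_J. \tag{7}$$

**The certificate.** A model that passes every test has $\mathrm{OPT}(M)\le\bar v+19\epsilon_J$.

Otherwise, let $(\mu,\tau)$ be the first test that $M$ fails, and let $j$ be its phase. Then $M$ survived phase $j-1$, so it satisfies (2) and $\mathrm{OPT}(M)\le\bar v+38\epsilon_j$. Let $D=\mathbb E_\mu\|f_M-\bar f\|_1>\tau$. We claim that $WD^2\ge\epsilon_j/\lambda$.

If $\Delta\le4B\epsilon_j$, the claim is immediate from (6). If $\Delta>4B\epsilon_j$, Lemma 9(b) gives $D\ge\Delta-2B\epsilon_j\ge\Delta/2$. As $\tau\le\epsilon_j$,

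$$WD^2\ge\frac{\epsilon_j}{\lambda\tau^2}\,B\epsilon_j\Delta\ge\frac{\epsilon_j}{\lambda}.$$

By Jensen's inequality, $\mathbb E_\pi\|f_M-\bar f\|_1^2\ge WD^2$. Hence $\mathrm{OPT}(M)-\bar v\le38\lambda\,\mathbb E_\pi\|f_M-\bar f\|_1^2$. Adding (7) proves (1) in all cases, with $C_0=4B+19$ and $\Lambda=38\lambda$. ∎

## Appendix B: Proof of Theorem 5

Set $J=\lceil\kappa^{-1}\log_2T\rceil$ and $\delta=(16T)^{-2}$. Then $T^{-1/\kappa}/2\le\epsilon_J\le T^{-1/\kappa}$, and $4\sqrt\delta=1/(4T)\le\epsilon_J^2$. We use the standard fact that $H$ affine functions on $\mathbb R^d$ realize at most $(2H+1)^d$ sign patterns in $\{-,0,+\}^H$. By duplicating actions, we may assume that every type has exactly $n$ of them.

**Mixtures of types are models.** Fix $K$ types. The tuple of their responses to $p$ is determined by the signs of at most $Kn^2$ affine functions of $p$. These compare pairs of actions, for the agent and for the principal. So at most $N=(2Kn^2+1)^m$ tuples occur.

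Given mixture weights, treat each such tuple as one action, with the averaged outcome distribution and the averaged cost. The tuple played at $p$ is a best response to $p$. Every mixture is therefore a model with at most $N$ actions.

**Reduction to a prior.** Apply parts 1 and 3 of Lemma 8 with $s=1/T$. For every type $\theta$ and contract $p$, they give $u_\theta(\lfloor p^s\rfloor)\ge u_\theta(p)-2/T$. So it costs at most $2$ to compete only with the best grid contract, which we call $q^*$.

Restrict the principal to $\mathcal G$ as well. She then has finitely many deterministic policies. By the minimax theorem, it suffices to bound her optimal expected regret under every finitely supported prior on the adversary's choice. Fix such a prior.

**The signature.** Let the *signature* $Z$ record $q^*$ and, for each of the $K$ types:

- the index of its response at every grid point;
- its outcome probabilities, rounded down to multiples of $1/(mT)$.

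A type's responses on $\mathcal G$ are determined by the signs of at most $n^2|\mathcal G|$ linear functions of its $n(m+1)$ parameters. So the set $\mathcal Z$ of signatures satisfies

$$\ln|\mathcal Z|\le\ln|\mathcal G|+Kn(m+1)\ln(2n^2|\mathcal G|+1)+Knm\ln(mT+1)=\mathrm{poly}(K,n,\log T).$$

For each signature $z$, fix a representative list of $K$ types, and let $q_z$ be the recorded contract.

**The policy.** Let $\mathcal H_t$ be the history before round $t$, and define

$$\bar f_t=\mathbb E[f_{\theta_t}\mid\mathcal H_t],\qquad f_{t,z}=\mathbb E[f_{\theta_t}\mid\mathcal H_t,Z=z].$$

Let $\pi_t$ be given by Theorem 1 for the forecast $\bar f_t$. The principal draws $x\sim\pi_t$ and offers $p_t=\lfloor x\rfloor$. Given $\mathcal H_t$, her expected utility is at least $\mathbb E_{\pi_t}\bar u_t$, where $\bar u_t(x)=\bar f_t(x)\cdot(r-x)$.

**The regret.** Mix the representative types of $z$ according to the conditional law of the index of $\theta_t$ given $\mathcal H_t$ and $Z=z$. The resulting model $M_{t,z}$ satisfies $\|f_{M_{t,z}}(p)-f_{t,z}(p)\|_1\le1/T$ for all $p$. Under the same conditioning, the comparator earns

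$$f_{t,z}(q_z)\cdot(r-q_z)\le\mathrm{OPT}(M_{t,z})+1/T.$$

Apply (1) to $M_{t,z}$ and average over $z$. Given $\mathcal H_t$, the expected regret of round $t$ against $q^*$ is at most

$$\frac1T+C_0\epsilon_J+\Lambda\Big(\frac2{T^2}+2\,\mathbb E\big[\|f_{t,Z}(p_t)-\bar f_t(p_t)\|_1^2\,\big|\,\mathcal H_t\big]\Big).$$

Given $\mathcal H_t$, the contract $p_t$ is independent of the adversary's choice. So the outcome $o_t$ has law $\bar f_t(p_t)$ given $(\mathcal H_t,p_t)$, and law $f_{t,Z}(p_t)$ when $Z$ is given as well. Pinsker's inequality yields

$$\mathbb E\|f_{t,Z}(p_t)-\bar f_t(p_t)\|_1^2\le2I(Z;o_t\mid\mathcal H_t,p_t).$$

By the chain rule, these mutual informations sum to at most $\ln|\mathcal Z|$. The total regret is therefore at most

$$3+C_0T\epsilon_J+\Lambda\big(2/T+4\ln|\mathcal Z|\big)=\mathrm{poly}(K,n,\log T)\,T^{1-1/\kappa}.\qquad∎$$

## Appendix C: Proof of Theorem 6

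The regret bound follows from the first claim by outputting a uniformly chosen $p_t$. We prove the first claim, starting with $m\ge3$.

**Coordinates and parameters.** Put $d=m-1$ and number the outcomes $0,\dots,d$, with $r_0=0$. Call outcomes $1,\dots,d$ successes. For a contract $p$, define

$$y=\frac1d\sum_{l=1}^dp_l-p_0,\qquad x_j=p_j-\frac1d\sum_{l=1}^dp_l\quad(1\le j\le d).$$

Then $x$ lies in $H=\{x\in\mathbb R^d:\sum_jx_j=0\}$. An action with *success probability* $q$ and *tilt* $g\in H$ has $F(0)=1-q$ and $F(j)=q/d+g_j$. Its expected payment is $p_0+qy+g\cdot x$, and it earns the principal $q(1-y)-p_0-g\cdot x$. Set

$$b=\frac1{192d^2},\quad\eta=bT^{-m/(4d)},\quad L=4\lceil T^{1/(2d)}\rceil,\quad w=\frac1{6d^2L},\quad\gamma=\frac{\eta^2}w.$$

Note that $m/(4d)=1/\kappa$. Since $T^{1/(2d)}\le L\le8T^{1/(2d)}$,

$$\gamma\le\eta/4,\qquad T\gamma^2\le b^2/16,\qquad T\eta^2L^{-(d-1)}\le b^2. \tag{8}$$

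**The reference agent.** This agent has three untilted actions, which we call levels $0,1,2$:

$$(q_0,c_0)=\big(\tfrac18,0\big),\qquad(q_1,c_1)=\big(\tfrac12,\tfrac3{16}\big),\qquad(q_2,c_2)=\big(\tfrac12+\eta,\ \tfrac3{16}+\eta(\tfrac12+\eta)\big).$$

It plays level $0$ for $y<\frac12$, level $1$ for $\frac12\le y<\frac12+\eta$, and level $2$ otherwise. Using $p_0\ge0$ and $y\ge-p_0$, the principal earns at most $\frac18$, $\frac14$ and $\frac14-\eta^2$ in these three cases.

**The alternatives.** Consider the $L^{d-1}$ points $z\in H$ whose first $d-1$ coordinates lie in $\{0,3dw,\dots,3dw(L-1)\}$. Each has $\|z\|_\infty\le\frac12$. Agent $z$ has $3d+1=3m-2$ actions:

- For each level $l$ and each $j\in\{1,\dots,d\}$, action $(l,j)$ has success probability $q_l$, tilt $\gamma(e_j-\mathbf 1/d)$ and cost $c_l+\gamma z_j$.
- Action $\star$ has success probability $q_2$, no tilt and cost $c_2-\eta^2$.

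Shifting all costs by a constant makes the cheapest one zero and puts them all in $[0,1]$. This does not affect behavior, so we compute with the unshifted costs. Every outcome has probability at least $1/(16d)$ under every action.

Action $(l,j)$ gives the agent $p_0+q_ly-c_l+\gamma(x_j-z_j)$. Both players' utilities separate into a term in $l$ and a term in $j$. So whenever agent $z$ does not play $\star$, it plays the same level as the reference agent.

Let $\omega=\max_j(x_j-z_j)$, which is nonnegative. Comparing $\star$ with levels $1$ and $2$ shows that it can be a best response only if

$$\gamma\omega\le\min\{\eta(y-\tfrac12),\ \eta^2\}.$$

This requires $y\ge\frac12$, and it requires $p$ to lie in $E_z=\{p:\omega\le w\}$. On $E_z$ we have $\|x-z\|_\infty\le dw$, because $x-z\in H$. The sets $E_z$ are therefore pairwise disjoint.

At the contract with $p_0=0$ and $p_j=\frac12+z_j$, action $\star$ is a best response and earns the principal $\frac14+\frac\eta2$. Outside $E_z$ she earns at most $\frac14+\gamma$. By (8), every contract outside $E_z$ is suboptimal for agent $z$ by at least $\eta/4$.

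**Indistinguishability.** Fix a contract, and compare the outcome distributions of the reference agent and agent $z$. If agent $z$ does not play $\star$, their squared Euclidean distance is at most $\gamma^2$. If it plays $\star$, then $y\ge\frac12$, so the reference agent plays level $1$ or $2$, and the squared distance is at most $2\eta^2$. Bounding relative entropy by the $\chi^2$ divergence, one round contributes at most

$$16d\,\big(\gamma^2+2\eta^2\,\mathbb I\{p\in E_z\}\big).$$

Let $\mathbb P_{\rm ref}$ and $\mathbb P_z$ be the laws of the interaction and its output $\hat p$. Let $T_z$ count the rounds with $p_t\in E_z$. By disjointness, some $z$ satisfies

$$\mathbb E_{\rm ref}[T_z]/T+\mathbb P_{\rm ref}\{\hat p\in E_z\}\le2L^{-(d-1)}\le\tfrac12.$$

For this $z$, the chain rule and (8) give

$$\mathrm{KL}(\mathbb P_{\rm ref}\|\mathbb P_z)\le16dT\gamma^2+64dT\eta^2L^{-(d-1)}\le65db^2<\tfrac1{50}.$$

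By Pinsker's inequality, the total variation distance is at most $0.1$. Hence $\mathbb P_z\{\hat p\notin E_z\}\ge0.4$, and the expected suboptimality is at least $\eta/10=T^{-1/\kappa}/(1920d^2)$.

**Two outcomes.** For $m=2$, put $y=p_1-p_0$ and $\eta=1/(40\sqrt T)$. Take two agents whose actions have success probabilities $\frac18,\ \frac12\pm\eta,\ \frac34$. Choose the costs so that both switch actions at $y=\frac12$ and $y=\frac23$.

For the plus sign, every contract with $y\ge\frac23$ is suboptimal by at least $\eta/2$. For the minus sign, the same holds for every contract with $y<\frac23$. The relative entropy between the two interactions is at most $32T\eta^2=1/50$. So for one of the agents the output falls on the wrong side with probability at least $0.45$. Its expected suboptimality is then at least $1/(200\sqrt T)$, which exceeds the stated bound. ∎
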